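\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tot}[1]{\big\langle\!\big\langle #1\big\rangle\!\big\rangle}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\GG}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\bf Scrambling bounds complexity in quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a unitary channel on $n$ qubits cannot be very complex unless it scrambles. Suppose that its tripartite information obeys $-I_3\le k$ for every partition of the input and output qubits, where $1\le k\le n$. We prove that, to any fixed accuracy in normalized trace norm, the unitary is a linear combination of $2^{k\,\mathrm{polylog}(4n/k)}$ qubit permutations dressed with one-qubit rotations. It follows that $n\,2^{k\,\mathrm{polylog}(4n/k)}$ two-qubit gates, with ancillas, implement it with any fixed average error. The exponent is optimal up to the polylogarithm, and exponential average-case complexity therefore requires extensive tripartite information. We also show that the entanglement which the unitary creates from random product states is at most $k\,\mathrm{polylog}(4n/k)$ across every cut. These results give a precise form to the speculation of Hosur, Qi, Roberts and Yoshida that scrambling limits the computational power of a channel.
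\end{abstract}

\tableofcontents

\section{Introduction}

A unitary channel scrambles when information placed in some of its inputs can no longer be found in any one part of its output \cite{HP,SS}. Hosur, Qi, Roberts and Yoshida \cite{HQRY} measured this by regarding the unitary $U$ as a state $\ket U$ of its input and output qubits. For a partition $AB$ of the inputs and $CD$ of the outputs, their diagnostic is the tripartite information
\be
I_3(A:C:D)=I(A:C)+I(A:D)-I(A:CD),
\ee
which they showed is driven negative by the butterfly effect.

They also speculated that a channel has to scramble in order to compute, and asked whether $-I_3$ can be used to bound gate complexity from above. Their evidence was the channel that merely permutes qubits, which has $I_3=0$ and is trivial to implement. They suggested summing $-I_3$ over the tensors of a network. We will obtain a bound from its values on the partitions of the channel itself.

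For a unitary on $n$ qubits, define
\be
K(U)=\max_{A,C}\,\big[-I_3(A:C:D)\big],
\ee
where $A$ and $C$ range over all subsets, contiguous or not. Averaging over subsets instead changes this by at most a factor of four. Throughout the paper,
\be
\max\{K(U),1\}\le k\le n,\qquad \ell=\log_2(4n/k),
\ee
and all implied constants are universal. A \emph{swap channel} will mean a permutation of the qubits followed by one-qubit unitaries. Our main result says that weakly scrambling channels are superpositions of few swap channels.

\begin{theorem}\label{thm:structure}
For every $n$-qubit unitary $U$ and $0<\epsilon\le1/2$, there are swap channels $W_1,\dots,W_R$ and complex numbers $c_1,\dots,c_R$ with
\be
2^{-n}\Big\|U-\sum_{a}c_aW_a\Big\|_1\le\epsilon,\qquad R+\sum_a|c_a|\le 2^{O(\epsilon^{-4}k\,\ell^{14})}.
\ee
\end{theorem}

Let $\mathcal C_\epsilon(U)$ be the least number of two-qubit gates in a circuit $V$, with arbitrary connectivity and ancillas in the state $\ket0$, such that $2^{-n}|\tr\,(U^\dagger\bra0V\ket0)|\ge1-\epsilon$. This is the complexity of implementing $U$ on an average input.

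\begin{theorem}\label{thm:complexity}
For every $n$-qubit unitary $U$ and $0<\epsilon\le1/2$,
\be
\mathcal C_\epsilon(U)\le n\,2^{O(\epsilon^{-4}k\,\ell^{14})}.
\ee
For every sufficiently large $m\le n$, some $U$ has $K(U)\le m$ and $\mathcal C_{1/2}(U)\ge2^m$.
\end{theorem}

At fixed $\epsilon$, polylogarithmic tripartite information thus guarantees circuits of quasi-polynomial size. At the other end, $\ell$ depends only on $n/k$, so
\be
\mathcal C_\epsilon(U)\ge 2^{\Omega(n)}\quad\implies\quad \E_{A,C}\big[-I_3(A:C:D)\big]\ge\Omega(n).
\ee

The proof passes through an older notion, Page scrambling, which asks whether simple states become entangled \cite{SS}. Let $\mathcal E(U)=\max_C\,\E_\phi\, S(C)_{U\ket\phi}$, where $\ket\phi$ is a product of independent Haar-random qubit states. The two notions agree up to logarithms.

\begin{theorem}\label{thm:page}
For every $n$-qubit unitary $U$, we have $K(U)/4\le\mathcal E(U)\le O(k\,\ell^9)$.
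\end{theorem}

The closest earlier work is that of Ding, Hayden and Walter \cite{DHW}. They classified the channels with $I_3$ exactly zero, including channels with many inputs and outputs. For qubits these are the swap channels. They also showed that the classification is unstable in diamond norm. Theorem~\ref{thm:structure} shows what survives on average inputs, and it remains informative when $-I_3$ is as large as a small constant times $n$.

Other known connections to computational resources are lower bounds. Entangling power bounds circuit cost from below \cite{Eisert}, and $-I_3$ bounds from below the entanglement needed for non-local computation \cite{HM}. Upper bounds are familiar for small Schmidt rank \cite{Vidal}, but they fail in several natural settings when rank is replaced by von Neumann entropy \cite{SWVC,VdN}. In our setting even the entropies $S(AC)$ are typically extensive, and only a signed combination of them is small.

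We borrow three ideas. The first is that measuring a random set of sites removes global correlations, as in information-theoretic de Finetti theorems \cite{BH,QR}. The second is the use of complex interpolation to study recovery maps \cite{Wilde,JRSWW}. The third is the stability of dictator functions \cite{FKN,ADFS}. The main difficulty is that every one-qubit estimate must be nearly linear in its error. A square-root loss on each of $n$ qubits would replace $k$ by $\sqrt{nk}$.

The paper is organized as follows. In \S\ref{sec:channels} we collect entropy identities and examples. In \S\ref{sec:page} we prove Theorem~\ref{thm:page}. In \S\ref{sec:swap} we use it to locate the swap channels of Theorem~\ref{thm:structure}, and in \S\ref{sec:complexity} we build the circuit. We discuss limitations in \S\ref{sec:discussion}. Two one-qubit lemmas are proved in the Appendices.

\section{Unitary channels as states}\label{sec:channels}

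Logarithms are to base two, and $X\lesssim Y$ means $X\le O(Y)$. A random set \emph{of density $s$} contains each element independently with probability $s$. We often use that the binary entropy obeys $h(t)\lesssim\ell\,(t+k/n)$.

\subsection{Tripartite information}

The state $\ket U$ is obtained by applying $U$ to halves of $n$ EPR pairs. It is pure, and the inputs and the outputs are each maximally mixed. Hence \cite{DHW}
\be
-I_3=I(A:B|C)=I(A:B|D)=I(C:D|A)=S(A|C)+S(A|D).
\ee
In particular $K(U^\dagger)=K(U)$ and $0\le K(U)\le n$.

For fixed $C$, the function $\lambda(A)=I(A:B|C)$ is nonnegative, submodular and invariant under complementation. Therefore
\be
\lambda(A\triangle A')\le\lambda(A\setminus A')+\lambda(A'\setminus A)\le\lambda(A)+\lambda(A').
\ee
Every set is the symmetric difference of two uniformly distributed sets, so the maximum of $\lambda$ is at most twice its mean. Repeating this for $C$ gives $K(U)\le4\,\E_{A,C}[-I_3]$.

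\subsection{Examples}

\subsubsection*{Controlled permutations}
Let $m$ control qubits select one of $2^m$ permutations of the other qubits. Measuring the controls changes each entropy by at most $m$ and leaves EPR pairs, so $K=O(m)$. If the permutations are very different, no single swap channel is close to $U$. This is why Theorem~\ref{thm:structure} involves a superposition.

\subsubsection*{A global phase gate}
The unitary $e^{i\pi Z^{\otimes n}/4}$ is a sum of two product operators and has $K\le2$. Nevertheless, every input qubit is fully dephased on its way to the corresponding output. Measuring a few other inputs can reveal the single bit responsible for all the dephasing. This observation guides our proof.

\subsection{Measuring qubits}

To \emph{measure} qubit $i$ will mean to measure $\sigma_v=v\cdot\vec\sigma$ along a fresh, uniformly random axis $v$. The outcome is $M_i=\pm1$, and we put $\phi_i=M_iv$. The axis is public, and all entropies involving $M_i$ are conditioned on it. Averaging the uncertainty relations of \cite{Berta} over orthogonal pairs of axes gives, for disjoint systems,
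\be\label{eq:unc}
2H(M_A|R)\ge|A|+S(A|R),\qquad H(M_i|R)+H(M_i|R')\ge1 .
\ee
Thus the quantity
\be
\gamma_i=H(M_i|C)+H(M_i|D)-1
\ee
is nonnegative. We will also use the identity
\be\label{eq:id}
I(C:D|M_A)-I(C:D)=H(M_A|C)+H(M_A|D)-H(M_A)-H(M_A|CD).
\ee
In $\ket U$, even after other inputs have been measured, $H(M_A)=|A|$ and $H(M_A|CD)=0$. So measuring one more input increases $I(C:D)$ by $\gamma_i$ on average. Measuring all of them feeds a random product state into $U$. Together with \eqref{eq:unc}, this gives
\be
-I_3=S(A|C)+S(A|D)\le2I(C:D|\phi_A)\le2I(C:D|\phi)\le4\,\mathcal E(U),
\ee
which is the lower bound in Theorem~\ref{thm:page}.

\section{Page scrambling implies tripartite scrambling}\label{sec:page}

\subsection{Flags}

We first show how to recognize that a qubit lies entirely on one side of a cut. If outcomes $m$ leave a system $D$ in subnormalized states $\omega_m$ with sum $\omega$, the \emph{pretty good measurement} \cite{HW} has elements $\omega^{-1/2}\omega_m\omega^{-1/2}$. Write $\check M_i$ for the guess of $M_i$ that it extracts from $D$.

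\begin{lemma}\label{lem:flag}
Let $\psi$ be a pure state of a qubit $i$ and finite-dimensional systems $R,B,D$, and put
\be
e=\ell^2\,\big[I(M_i:B|D)+1-H(\check M_i|R)+k/n\big].
\ee
There is a projector $f$ on $R$, and for each axis $v$ a Hermitian unitary $Y_v$ on $R$ commuting with $f$, such that
\begin{gather}
\|(\sigma_v-Y_v)f\psi\|^2\lesssim e,\label{eq:mirror}\\
H(M_i|R)=1-\langle f\rangle+O(e),\qquad H(M_i|BD)=\langle f\rangle+O(e).\label{eq:erasure}
\end{gather}
\end{lemma}

The proof is in Appendix~\ref{app:flag}. We call $f$ a \emph{flag}. It tells $R$ whether it holds the EPR partner of $i$. Flags $f,f'$ on disjoint systems, with errors $e,e'$, exclude each other:
\be\label{eq:mono}
\|ff'\psi\|^2\lesssim e+e'.
\ee
Indeed, on the vector $ff'\psi$ the anticommuting operators $\sigma_1,\sigma_3$ are reproduced by the commuting operators $Y_1,Y_3'$, up to the errors in \eqref{eq:mirror}.

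Now consider any pure state of a set $Q$ of at most $n$ qubits and two systems $C,D$. Define
\be
\JJ=I(C:D)+\tfrac14\big(|Q|-S(Q)\big),\qquad \GG=\sum_{i\in Q}\gamma_i+\JJ+k.
\ee
For $Q'\subseteq Q$, apply the pretty good measurement for the whole string $M_{Q'}$ to $D$. Its outcome has the same distribution as $M_{Q'}$, so its entropy is at least $S(Q')$. Its marginals are the one-bit pretty good measurements. For any $R$ disjoint from $Q'$ and $D$, subadditivity therefore gives
\be\label{eq:sample}
\sum_{i\in Q'}\big[1-H(\check M_i|R)\big]\le|Q'|-S(Q')+I(R:D)\le4\JJ+I(R:D).
\ee

\begin{lemma}\label{lem:both}
For each $i\in Q$ there are flags $f^C_i$ on $C$ and $f_i^D$ on $D$ satisfying \eqref{eq:mirror} and \eqref{eq:erasure} with an error $e_i\ge k/n$, such that
\be
\|(f_i^C+f_i^D-1)\psi\|^2\lesssim e_i,\qquad\sum_ie_i\lesssim\ell^2\GG .
\ee
\end{lemma}

\begin{proof}
Take $R=C$ and $B=Q\setminus i$ in Lemma~\ref{lem:flag}. By \eqref{eq:unc}, $I(M_i:B|D)\le\gamma_i$, and \eqref{eq:sample} bounds the sum of the remaining terms. Do the same with $C$ and $D$ exchanged, and take $e_i\ge\gamma_i$. Eq.~\eqref{eq:erasure} gives $\langle f^C_i\rangle+\langle f_i^D\rangle=1+O(e_i)$. By \eqref{eq:mono}, both flags equal one with probability $O(e_i)$. Hence both vanish with probability $O(e_i)$.
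\end{proof}

\subsection{An extremal state}

We now prove the upper bound in Theorem~\ref{thm:page}. Fix the output systems $C,D$. For a pure state on $QCD$, let
\be
\KK=\E_A\,I(A:Q\setminus A|C)=\E_A\,I(A:Q\setminus A|D),\qquad \mathcal P=I(C:D|\phi_Q),
\ee
where $A\subseteq Q$ has density $1/2$. The state $\ket U$ has $\JJ=0$ and $\KK\le k$, and we want to bound its value of $\mathcal P$. Let $0<\theta\le1$ and $\mu\ge8$ be parameters. Among all $Q\subseteq\{1,\dots,n\}$ and all pure states on $QCD$, choose one that maximizes
\be
\mathcal F=\mathcal P-\mu\,(\JJ+\KK/\theta).
\ee
It exists by compactness. We test it against two measurements, each of which leaves a pure state and so cannot increase $\mathcal F$ on average.

\subsubsection*{Measuring an input}
Measure $i\in Q$ and remove it from $Q$. On average, $\mathcal P$ is unchanged and $|Q|-S(Q)$ does not increase. By \eqref{eq:id}, $I(C:D)$ increases by at most $\gamma_i+1-H(M_i)$. Put
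\be
\delta_i=\E_B\big[I(M_i:B|C)+I(M_i:B|D)\big],
\ee
where $B\subseteq Q\setminus i$ has density $1/2$. Since $I(Ai:B|C)\ge I(M_i:B|C)+I(A:B|CM_i)$, and likewise for $D$, the value of $\KK$ drops by at least $\delta_i/2$. Maximality forces $\delta_i\le2\theta\,(\gamma_i+1-H(M_i))$. Summing,
\be\label{eq:delta}
\sum_i\delta_i\lesssim\theta\,\GG .
\ee

\subsubsection*{Measuring a flag}
Measure the flag $f=f_i^C$ of Lemma~\ref{lem:both}. On average, $\mathcal P=2S(D|\phi_Q)$ drops by at most $2H(f)$. The mutual information $I(C:D)$ drops by at least $I(f:D)$, and $|Q|-S(Q)$ grows by at most $H(f)$. Finally, $\KK$ grows by at most $H(f|D)$, since $I(A:B|Df)-I(A:B|D)\le I(A:f|BD)$. Maximality forces
\be
\big(\tfrac34-\tfrac2\mu\big)H(f)\le\big(1+\tfrac1\theta\big)H(f|D).
\ee
The other flag shows that $H(f|D)\lesssim\ell e_i$. Hence $\sum_iH(f_i^C)\lesssim\ell^3\GG/\theta$. Let $Q_C=\{i:\langle f^C_i\rangle\ge1/2\}$ and $Q_D=Q\setminus Q_C$. By \eqref{eq:erasure},
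\be\label{eq:side}
\sum_{i\in Q_C}H(M_i|C)+\sum_{i\in Q_D}H(M_i|D)\lesssim\ell^3\GG/\theta .
\ee

\subsubsection*{Closing the estimate}
Eq.~\eqref{eq:side} says that we can hand some qubits of $Q_C$ to $C$ without creating much correlation with $D$. Give the qubits independent uniform labels $t_j\in[0,1]$, and fix $\eta<1/2$. For $s\le\eta$ put
\be
N_s=\{j\in Q_C:t_j<s\},\qquad B=\{j\in Q:t_j>1/2\}.
\ee
In terms involving a distinguished qubit $i$, these sets are formed from $Q\setminus i$. The chain rule gives
\be\label{eq:chain}
\int_0^\eta\sum_{i\in Q_C}\E\,I(i:B|CN_s)\,ds=\E\,I(N_\eta:B|C)\le\KK .
\ee
Fix $s$ for which the integrand is at most $\KK/\eta$, and let $R=CN_s$. By \eqref{eq:unc} and \eqref{eq:side},
\be\label{eq:cost}
\E\,I(R:D)\le I(C:D)+\E\sum_{j\in N_s}\big[S(j|C)+1\big]\lesssim\JJ+\eta\,\ell^3\GG/\theta .
\ee
For $i\in Q_C$, let $A=Q\setminus(N_s\cup B\cup i)$. Purity gives $I(i:B|DA)=I(i:B|R)$, so
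\be
I(M_i:AB|D)\le I(M_i:A|D)+I(i:B|R).
\ee
Both $A$ and $N_s$ lie in the random half $\{t_j\le1/2\}$. Thus $I(M_i:A|D)+I(M_i:N_s|C)$ has mean at most $\delta_i$. Now write
\be
\gamma_i=\big[H(M_i|R)+H(M_i|ABD)-1\big]+I(M_i:N_s|C)+I(M_i:AB|D),
\ee
and bound the bracket by Lemma~\ref{lem:flag}. We sum over $i$ using \eqref{eq:sample} with $Q'=Q_C\setminus N_s$, which contains each $i\in Q_C$ with probability at least $1/2$. The same argument applies to $Q_D$. With \eqref{eq:delta}, \eqref{eq:chain} and \eqref{eq:cost}, the result is
\be
\GG\lesssim\big(\ell^2\theta+\ell^5\eta/\theta\big)\,\GG+\ell^2\big(\KK/\eta+\JJ+k\big).
\ee
The implied constant does not depend on $\theta,\eta,\mu$. Choose $\theta=c\,\ell^{-2}$ and $\eta=c^2\ell^{-7}$ with $c$ small, so that the first term can be absorbed on the left. By \eqref{eq:id} and subadditivity, $\mathcal P\le4\GG$. Hence the extremal state obeys
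\be
\mathcal P\lesssim\ell^9\KK+\ell^2(\JJ+k).
\ee
Taking $\mu$ to be a large multiple of $\ell^7$ gives $\max\mathcal F\lesssim\ell^2k$. Evaluating $\mathcal F$ on $\ket U$ now yields $I(C:D|\phi)\lesssim k\ell^9$. This proves Theorem~\ref{thm:page}. \qed

\section{Weak scrambling implies few swap channels}\label{sec:swap}

We now work in $\ket U$, and write $x_j$ in place of $\phi_j$ for the result of measuring output $j$. The $\phi_i$ are independent and uniform on the sphere, and so are the $x_j$. By Theorem~\ref{thm:page}, applied to $U$ and $U^\dagger$, there is $\Gamma\lesssim k\ell^9$ with
\be\label{eq:Gamma}
I(C:D|\phi_T)\le\Gamma,\qquad I(A:B|x_{T'})\le\Gamma
\ee
for all partitions, all sets $T$ of inputs and all sets $T'$ of outputs. Put $\Delta=k\ell^{11}$.

We call the qubits whose outcomes we condition on \emph{pinned}. Given a pinned set $T$ of inputs, let $r_i(C)$ be the Bloch vector of input $i\notin T$ conditioned on $\phi_T$ and $x_C$. Write $u_i$ for this vector when $C$ contains all outputs. Bloch vectors form a martingale as more qubits are pinned. When $T$ has density $s$, we abbreviate
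\be
\tot{q_i}_s=\sum_i\E\,[\,q_i\mid i\notin T\,],
\ee
where the expectation covers all random sets and outcomes. For any set function $F$, the derivative of $\E F(T)$ in $s$ is $\tot{F(T\cup i)-F(T)}_s$.

\subsection{Exactly one part of the output knows each input}

The following quantitative no-hiding statement (compare \cite{BP}) is proved in Appendix~\ref{app:hiding}.

\begin{lemma}\label{lem:hiding}
In a pure state of a qubit $i$ and systems $X,Y$, the Bloch vector $u$ of $i$ obeys $1-|u|^2\lesssim I(\phi_i:X)+I(\phi_i:Y)$.
\end{lemma}

Let $g_i(C)$ equal one if $|r_i(C)|^2>1/2$, and zero otherwise.

\begin{lemma}\label{lem:one}
For $1/4\le s\le1/2$ and any partition of the outputs into at most four parts $C_a$,
\be
\sum_a\tot{\,\big||r_i(C_a)|^2-g_i(C_a)\big|\,}_s+\tot{\,\big|\textstyle\sum_ag_i(C_a)-1\big|\,}_s\lesssim\Delta .
\ee
The same holds with inputs and outputs exchanged.
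\end{lemma}

\begin{proof}
We first count information. Given $x$ and $\phi_T$, the unpinned inputs are in a pure state. Split those other than $i$ randomly into $X$ and $Y$. Each has density at most $1/2$. As in \eqref{eq:chain}, the chain rule and \eqref{eq:Gamma} give $\int_0^{1/8}\tot{I(\phi_i:X|x\,\phi_T)}_s\,ds\le\Gamma$, and likewise for $Y$. Lemma~\ref{lem:hiding} and the martingale property imply
\be\label{eq:pure}
\tot{1-|u_i|^2}_s\lesssim\Gamma\qquad(s\ge1/8).
\ee
A qubit with Bloch vector $r$ produces $\phi$ with density $1+r\cdot\phi$. The relative entropy of this density from the uniform one is
\be
\kappa(r)=\frac1{\ln2}\sum_{m\ge1}\frac{|r|^{2m}}{(2m-1)\,2m\,(2m+1)} .
\ee
If $\kappa_1$ is its value on unit vectors, then $\kappa(r)\le\kappa_1|r|^2$ and $\kappa_1-\kappa(r)\lesssim1-|r|^2$.

The total correlation among the variables $x_{C_a}$, given $\phi_T$, lies between $0$ and $3\Gamma$. Its mean has derivative $\tot{\kappa(u_i)-\sum_a\kappa(r_i(C_a))}_s$. Integrate over $[1/8,1/4]$, use \eqref{eq:pure}, and use the martingale property again. We obtain
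\be\label{eq:count}
\tot{1-\textstyle\sum_a|r_i(C_a)|^2}_s\le O(\Gamma)\qquad(s\ge1/4).
\ee

Next we bound each term of this sum by a flag. For any cut, $\tot{\gamma_i}_s$ decreases in $s$, and its integral is at most $\Gamma$ by \eqref{eq:id}. So it is $O(\Gamma)$ for $s\ge1/4$. Apply Lemma~\ref{lem:both} to the state conditioned on $\phi_T$ and to the cut around $C_a$. It gives flags $f_a$ on $C_a$ and $\bar f_a$ on the complementary outputs, with errors obeying $\tot{e_i}_s\lesssim\Delta$.

Let $p_a$ be the probability that $\bar f_a=0$, given $\phi_T$ and $x_{C_a}$. Let $r'$ be the Bloch vector of $i$ given in addition that $\bar f_a=1$, and put $z_a=(1-p_a)|r'|^2$. From $|r_i(C_a)|\le p_a+(1-p_a)|r'|$ we get
\be\label{eq:gap}
p_a-|r_i(C_a)|^2+2z_a\ge\tfrac12p_a(1-p_a).
\ee
We claim that $\E[z_a|\phi_T]\lesssim e_i$. Dilate the output measurements to projective ones, let $w=\bar f_a\psi$, and regard the component $r'_3$ as an operator on $C_a$. The unitary $\sigma_1Y_1$ commutes with $r'_3$, anticommutes with $\sigma_3$, and moves $w$ by $O(\sqrt{e_i})$. Hence
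\be
\|r_3'w\|^2=\bra wr_3'\sigma_3\ket w\lesssim\|r_3'w\|\sqrt{e_i}.
\ee
The other two components are treated alike, which proves the claim.

By \eqref{eq:mono} and Lemma~\ref{lem:both}, $\sum_a\E[p_a|\phi_T]\le1+O(e_i)$. With \eqref{eq:count}, this shows that the left side of \eqref{eq:gap} has total $O(\Delta)$. So do $p_a(1-p_a)$ and $\big|p_a-|r_i(C_a)|^2\big|$. This proves the first estimate of the lemma. It also shows that
\be
g_i(C_a)\psi\approx(1-\bar f_a)\psi\approx f_a\psi,
\ee
with squared errors of total $O(\Delta)$. By \eqref{eq:mono}, two of the $g_i(C_a)$ equal one with total probability $O(\Delta)$. By \eqref{eq:count}, all of them vanish with total probability $O(\Delta)$.
\end{proof}

If $C$ is random of density $t=1/4$ or $1/2$, then Lemma~\ref{lem:one} and symmetry give $\tot{|r_i(C)|^2}_s=tn+O(\Delta)$. Martingale increments are orthogonal, so further pins have little effect. Precisely, enlarge $T$ from density $1/4$ to density $s\le1/2$, and call the new Bloch vectors $r_i^+$. Then
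\be\label{eq:stable}
\tot{|r_i^+(C)-r_i(C)|^2}_s\lesssim\Delta .
\ee
This too holds with inputs and outputs exchanged.

\subsection{Each input has a partner}

\begin{lemma}\label{lem:partner}
There are outputs $\pi(i)$, depending on $T$, $\phi_T$ and $x$, such that an independent random set $C$ of density $1/4$ or $1/2$ obeys
\be
\tot{\,\big||r_i(C)|^2-1_{\pi(i)\in C}\big|\,}_{1/4}\lesssim\Delta .
\ee
\end{lemma}

\begin{proof}
Fix $i,T,\phi_T,x$, and color the outputs independently with four colors. Regard $g_i(C_1)$ as a function of the coloring. Let $m$ be its mean and $w_d$ its Fourier weight in degree $d$. Indicators of two different colors have correlation $-1/3$, so
\be
\nu:=\E\Big(\sum_ag_i(C_a)-1\Big)^2=(4m-1)^2+\sum_{d\ge1}\big(4+12(-1/3)^d\big)w_d\ge(4m-1)^2+3\sum_{d\ge2}w_d .
\ee
We use the following form of the Friedgut--Kalai--Naor theorem \cite{FKN,ADFS}. A Boolean function on $\mathbb Z_4^n$ with mean in $[1/8,1/2]$ and weight $w$ above degree one agrees with a Boolean function of one coordinate, except with probability $O(w)$.

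For small $\nu$, this function must be $1_{j\in C_1}$ for some $j$. The reason is that $g_i(C_1)$ has mean near $1/4$ and is symmetric in the other three colors. Set $\pi(i)=j$. For larger $\nu$, choose $\pi(i)$ arbitrarily. In both cases the error probability is $O(\nu)$, and Lemma~\ref{lem:one} finishes the proof at density $1/4$.

For density $1/2$, apply Lemma~\ref{lem:one} also to the partition $(C_1\cup C_2,C_3,C_4)$. It shows that $g_i(C_1\cup C_2)=g_i(C_1)+g_i(C_2)$, up to total error $O(\Delta)$.
\end{proof}

The partner could still depend on all of $x$. We next show that a quarter of the outcomes already identifies it, and that the two qubits form an EPR pair. A maximally entangled pair is specified by its correlation matrix $O_{ab}=\langle\sigma_a\otimes\sigma_b\rangle$, which is orthogonal with determinant $-1$.

Pin inputs $T$ and outputs $C_0$, with outcomes $y=(\phi_T,x_{C_0})$. Give each input $i\notin T$ the \emph{label} of least error among the following:
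\begin{itemize}
\item ``pure,'' with error $1-|r_i(C_0)|^2$;
\item $(j,O)$ with $j\notin C_0$, whose error is the probability, given $y$, that the pair $ij$ fails the projection onto the maximally entangled state $O$.
\end{itemize}

\begin{lemma}\label{lem:epr}
If $T$ and $C_0$ are independent of density $1/4$, the errors obey $\tot{\mathrm{err}_i}_{1/4}\lesssim\ell\Delta$.
\end{lemma}

\begin{proof}
Condition on $y$. Let $b_j$ be the Bloch vector of output $j$, and let $c_{jj'}$ and $c_{ij}$ denote connected correlation matrices. Call $j\notin C_0$ \emph{exceptional} if $|b_j|^2>1/2$, or if $\|c_{jj'}\|>1/3200$ for some other output $j'\notin C_0$. Let $J$ be the set of exceptional outputs.

Measuring $j'$ shifts $b_j$ by $c_{jj'}x_{j'}/(1+b_{j'}\cdot x_{j'})$. The exchanged form of \eqref{eq:stable} therefore shows that $O(\Delta)$ outputs, on average, are exceptional for the second reason. The exchanged form of Lemma~\ref{lem:one} bounds the impurity of the others. Hence
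\be\label{eq:J}
\E\sum_{j\in J}S(j|y)\lesssim\ell\Delta .
\ee

We claim that few partners are exceptional. Enlarge $C_0$ randomly to a set $C$ of density $1/2$. Form $\tilde C$ by resampling the membership of the elements of $J$. Then $C$ and $\tilde C$ have the same joint distribution with all the outcomes. By Holevo's bound, \eqref{eq:J} also bounds the information that $x_{C\cap J}$ carries about all other outcomes, given $y$. Add input pins one at a time. The chain rule and Pinsker's inequality provide $s\in[1/4,1/2]$ with
\be
\tot{|r^+_i(C)-r^+_i(C\setminus J)|^2}_s\lesssim\ell\Delta .
\ee
The same holds for $\tilde C$, and $\tilde C\setminus J=C\setminus J$. By \eqref{eq:stable}, $\tot{|r_i(C)-r_i(\tilde C)|^2}_{1/4}\lesssim\ell\Delta$. If $\pi(i)\in J$, then $\pi(i)$ lies in exactly one of $C,\tilde C$ with probability $4/9$. So Lemma~\ref{lem:partner} gives $\tot{1_{\pi(i)\in J}}_{1/4}\lesssim\ell\Delta$.

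Write $r=r_i(C_0)$ and define
\be
e=\E\Big[\,|r|^2+1_{\pi(i)\in C_0\cup J}+1_{\pi(i)\notin C_0}\big(1-|r_i(C_0\cup\pi(i))|^2\big)\ \Big|\ y\Big].
\ee
The last term has three times the mean of $1_{\pi(i)\in C_0}(1-|r_i(C_0)|^2)$, since $\pi(i)$ is independent of $C_0$. Hence $\tot e_{1/4}\lesssim\ell\Delta$. It remains to find a label with error $O(e)$ when $e$ is below a small constant.

In that case, with conditional probability at least $1/2$, the partner $j=\pi(i)$ lies outside $C_0\cup J$ and measuring it shifts $r$ by at least $1/2$. This requires $\|c_{ij}\|\ge1/20$. Only $O(1)$ outputs outside $C_0\cup J$ are so strongly correlated with $i$. Indeed, each has a Pauli observable with covariance at least $1/40$ with one of $\sigma_1,\sigma_2,\sigma_3$ on $i$. If $N$ of them use the same axis, Cauchy--Schwarz for their sum gives $(N/40)^2\le N+N^2/3200$, so $N\le3200$. Thus some fixed $j\notin C_0\cup J$ equals $\pi(i)$ with conditional probability $\Omega(1)$.

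Let $t$ be the full correlation matrix of this pair $ij$, and let $b=b_j$. The outcome $x_j=v$ has density $1+b\cdot v$, and leaves $i$ with Bloch vector $(r+tv)/(1+b\cdot v)$. So the polynomial
\be
q(v)=(1+b\cdot v)^2-|r+tv|^2
\ee
is nonnegative on the sphere. The weight $\omega(v)=\Pr[\pi(i)=j\mid y,\,x_j=v]$ satisfies $\int\omega\gtrsim1$ and $\int\omega q\lesssim e$. A quadratic polynomial that does not vanish identically on the sphere vanishes only on a null set. By compactness, $\sup q\lesssim e$.

The odd part of $q$ gives $b=t^Tr+O(e)$, so $|b|^2\lesssim e$. The even part then gives $|tv|^2=1+O(e)$ for all unit $v$. Therefore $t$ is within $O(e)$ of an orthogonal matrix $O$, and positivity of the state forces $\det O=-1$. The label $(j,O)$ has error $(3-\tr\,O^Tt)/4\lesssim e$.
\end{proof}

\subsection{A short list of pairings}

Color the inputs $A_1,\dots,A_4$ and the outputs $C_1,\dots,C_4$. By Lemmas~\ref{lem:one} and \ref{lem:epr}, we can fix the colorings so that two properties hold:
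\begin{itemize}
\item Pinning any pair $(A_a,C_c)$ gives labels of expected total error $O(\ell\Delta)$.
\item For each pinned $A_a$, on average $O(\ell\Delta)$ inputs are labeled pure for two different pinned output colors.
\end{itemize}
A \emph{pairing} on a set $A$ of inputs assigns some $(j_i,O_i)$ to each $i\in A$. We do not yet require the $j_i$ to be distinct.

\begin{lemma}\label{lem:list}
Let $0<\eta<1$, and pin $T=A_2$. There is a fixed list of $2^{O(\ell\Delta/\eta)}$ pairings on $A_1$ such that, with probability $1-O(\eta)$, one of them satisfies
\be\label{eq:fit}
\sum_{i\in A_1}\big(1-u_i\cdot O_ix_{j_i}\big)\lesssim\ell\Delta/\eta .
\ee
The same holds for the other input colors.
\end{lemma}

\begin{proof}
If $i$ has the label $(j,O)$ and $j$ is then measured, the nonnegative observable $1-\vec\sigma_i\cdot Ox_j$ has mean
\be\label{eq:steer}
1-\tfrac13\tr\,O^Tt=\tfrac43\,\mathrm{err}_i .
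\ee

We first show that different pins give consistent labels. Let $y,y'$ be the outcomes of two pinned pairs of colors, neither involving $A_1$. Suppose $y$ labels $i\in A_1$ by $(j,O)$, with $j$ not pinned in $y'$. Condition on both $y$ and $y'$. The label from $y'$ now asserts either that $i$ is in a given EPR state, or that $i$ is pure. The latter includes the case where its partner has been measured, by \eqref{eq:steer}. The mean errors of these assertions are at most a constant times the original errors. A qubit maximally entangled with $j$ can neither be pure nor be entangled with another qubit. So the two errors sum to $\Omega(1)$ unless the second label is $(j,O')$, and in that case they sum to $\Omega(\|O-O'\|_2^2)$.

Fix an output color $C_c$. For $y$ not pinning $C_c$, let $X(y)$ be the block matrix with block $O$ at position $(i,j)$ whenever $i\in A_1$ has label $(j,O)$ and $j\in C_c$. All other blocks are zero. We have just shown that
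\be\label{eq:agree}
\E\,\|X(y)-X(y')\|_2^2\lesssim\ell\Delta .
\ee
Choose two other output colors $C',C''$. Let $X_1,X_1',X_2,X_2'$ come from the pins $(A_2,C')$, $(A_2,C'')$, $(A_3,C')$, $(A_3,C'')$. Let $Z_1$ be a fresh sample of $X'_1$ given only $\phi_{A_2}$, and $Z_2$ a fresh sample of $X_2'$ given only $\phi_{A_3}$. The inputs are independent, so $Z_1$ and $Z_2$ are independent.

Put $\rho^2=\ell\Delta/\eta$ and $\beta=2^{-2\Gamma/\eta-2}$. By \eqref{eq:Gamma}, $I(x_{C'}:x_{C''}|\phi_{A_2})\le\Gamma$. Consider the law of $X_1'$ given $\phi_{A_2}$ and $x_{C'}$. Outside an event of probability $O(\eta)$, it gives mass at least $1/2$ to the ball of radius $\rho$ around $X_1$, and it has relative entropy at most $\Gamma/\eta$ from the conditional law of $Z_1$. Then $Z_1$ falls in that ball with conditional probability at least $\beta$. The same holds for $Z_2$ and $X_2$, and we may also assume $\|X_1-X_2\|_2\le\rho$.

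Call a matrix \emph{popular} if $Z_2$ is within $4\rho$ of it with probability at least $\eta\beta^2$. Consider the event that $Z_1$ is within $\rho$ of an unpopular matrix and within $3\rho$ of $Z_2$. By independence, its probability is at most $\eta\beta^2$. By the preceding paragraph, its probability is at least $\beta^2\,(\Pr[X_1\text{ is unpopular}]-O(\eta))$. So $X_1$ is popular with probability $1-O(\eta)$. Choose a maximal set of popular values of $X_1$ at mutual distances greater than $8\rho$. It has at most $1/(\eta\beta^2)$ elements, and every popular value is within $8\rho$ of one of them.

Do this for each of the four output colors. On average, all but $O(\ell\Delta)$ inputs in $A_1$ have a nonzero block in one of the four matrices $X_1$. This is because few inputs are labeled pure twice, and labels from different pins are consistent. For each choice of four listed matrices, form a pairing by taking the first nonzero block in each row, and an arbitrary $(j,O)$ if there is none. For the choice nearest to the actual matrices, \eqref{eq:fit} follows from \eqref{eq:steer}, Markov's inequality, and the bound $1-u\cdot O'v\le2(1-u\cdot Ov)+\|O-O'\|_2^2$.
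\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}

Write $\tau=2^{-n}\tr$. We will construct a small family of swap channels such that every contraction correlated with $U$ is correlated with one of them. Take $\eta=c\,\epsilon^2$ with $c$ small, and put $L=\ell\Delta/\eta^2$. Since $L\ge k$, there are $2^{O(L\ell)}$ sets of at most $L$ qubits.

Let $\ket x$ be the product state with Bloch vectors $x_j$. Given $x$, the inputs of $\ket U$ are in the complex conjugate of $U^\dagger\ket x$. Conjugation reflects the Bloch sphere, so it turns each $O_i$ into a rotation, implemented by a one-qubit unitary $V_i$. A pairing on $A_a$ thus defines a product state $\bigotimes_iV_i\ket{x_{j_i}}$.

Let $G_a(x)$ be the sum of the projectors onto all states obtained from a listed pairing on $A_a$ by flipping at most $L$ qubits to the orthogonal state. Let $\Pi_a(x)$ project onto the eigenvalues of $G_a(x)$ that are at least $\eta$. If $P$ projects onto the span of these states for a single pairing, then $P\le G_a$, so $\|(1-\Pi_a)P\|^2\le\eta$. The left side of \eqref{eq:fit} is twice the expected number of flips. Hence Lemma~\ref{lem:list} and Markov's inequality give
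\be
\E_x\,\|(1-\Pi)\,U^\dagger\ket x\|^2\lesssim\eta,\qquad\Pi=\textstyle\bigotimes_a\Pi_a\le\eta^{-4}\bigotimes_aG_a .
\ee
Let $\chi$ be a contraction with $|\tau(\chi^\dagger U)|\ge\epsilon$. Since $\tau(\cdot)=\E_x\bra x\cdot\ket x$, we get $\E_x\|\Pi\chi^\dagger\ket x\|^2\ge\epsilon^2/4$. So some fixed choice of four pairings and of flips gives a product state $\ket{v(x)}$ with
\be\label{eq:overlap}
\E_x\,|\bra{v(x)}\chi^\dagger\ket x|^2\ge2^{-L'},\qquad L'=O(L\ell).
\ee

Suppose $m$ outputs are unused by these pairings. Averaging over their $x_j$ bounds the left side of \eqref{eq:overlap} by $2^{-m}$, so $m\le L'$. Changing at most $L'$ assignments therefore turns $i\mapsto j_i$ into a permutation. This defines a swap channel $W$ such that $W\ket{v(x)}$ agrees with $\ket x$ outside a fixed set $F$ of $O(L')$ outputs.

In \eqref{eq:overlap}, bound the one-qubit projectors of $W\ket{v(x)}$ on $F$ by the identity, and expand $W\chi^\dagger$ in Pauli strings $P$. This gives
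\be
\sum_P3^{-|\mathrm{supp}\,P\setminus F|}\,|\tau(\chi^\dagger PW)|^2\ge2^{-L'} .
\ee
The squared coefficients sum to at most one. So strings with more than $L'+1$ letters outside $F$ contribute less than half of the right side. Among the $2^{O(L'\ell)}$ remaining strings, one has $|\tau(\chi^\dagger PW)|\ge1/\alpha$, where $\alpha=2^{O(L\ell^2)}$.

Each $PW$ is a swap channel. All those that can arise in this way form a family $\mathcal W$ of size $2^{O(L\ell^2)}$, which does not depend on $\chi$. Suppose $U$ were farther than $\epsilon$, in normalized trace norm, from the convex set $\{\sum_{W\in\mathcal W}c_WW:\sum|c_W|\le\alpha\}$. A separating hyperplane would give a contraction with
\be
\mathrm{Re}\,\tau(\chi^\dagger U)>\epsilon+\alpha\max_{W\in\mathcal W}|\tau(\chi^\dagger W)|\ge\epsilon+1,
\ee
which is impossible. Since $L\ell^2\lesssim\epsilon^{-4}k\ell^{14}$, the theorem follows. \qed

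\section{Complexity}\label{sec:complexity}

We now prove Theorem~\ref{thm:complexity}. Let $Y=\sum_ac_aW_a$ be given by Theorem~\ref{thm:structure}, and put $\alpha=\sum_a|c_a|$. A controlled swap channel takes $O(n)$ gates. Prepare an index register with amplitudes $\sqrt{|c_a|/\alpha}$, apply the selected $W_a$ with its phase, and undo the preparation. This circuit has $O(R(n+\log R))$ gates and contains $Y/\alpha$ as a block.

We use singular value transformation \cite{GSLW}. Given such a circuit and an odd real polynomial $p$ bounded by one on $[-1,1]$, it produces a circuit whose block $Z$ is obtained by applying $p$ to the singular values of $Y/\alpha$. The number of gates grows by a factor $O(\deg p)$. Moreover, one can arrange $p\ge1-\epsilon$ on $[1/(2\alpha),1]$ with degree $O(\alpha\log(1/\epsilon))$.

By Mirsky's inequality, the singular values of $Y$ differ from one by at most $\epsilon$ on average. In particular, at most a fraction $2\epsilon$ of them are below $1/2$. Hence $\tau(Z^\dagger Y)\ge1-4\epsilon$, and so $|\tau(Z^\dagger U)|\ge1-5\epsilon$. Replacing $\epsilon$ by $\epsilon/5$ proves the upper bound.

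For the lower bound, let $U$ act as a Haar-random unitary $V$ on $m$ qubits and trivially on the rest. Then $K(U)=K(V)\le m$. A circuit with $N$ gates defines a contraction $\chi$ on these $m$ qubits, by projecting the ancillas onto $\ket0$ and taking the normalized trace over the other qubits. Up to error $1/4$ in operator norm, there are $e^{O(N\log(N+m))}$ such contractions. For each one, concentration of measure gives $\Pr[\,2^{-m}|\tr\,V^\dagger\chi|\ge1/4\,]\le e^{-\Omega(4^m)}$. So a typical $V$ requires $N\gtrsim4^m/m$. \qed

\section{Discussion}\label{sec:discussion}

We have shown that a qubit channel with small tripartite information on every partition is close to a superposition of few swap channels, and therefore has a small circuit. The logarithm of its complexity per qubit is bounded, up to a polylogarithmic factor, by the average of $-I_3$ over partitions. There is no converse. A single layer of CNOT gates already has extensive $K$.

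The restriction to average error is necessary. A unitary can act generically on a subspace of dimension $2^{n/2}$ and trivially elsewhere. Its tripartite information is then exponentially small, while its worst-case complexity is exponential. This is the mechanism behind the instability found in \cite{DHW}. Our theorems also assert only that a small circuit exists. They do not give an efficient way to find it from another description of $U$, so they do not conflict with universal computation at low entanglement \cite{VdN}.

Two questions remain open. We have not optimized the power of $\ell$, and we do not know whether $\mathrm{poly}(n)\,2^{O(K)}$ gates always suffice at fixed accuracy. Also, Lemma~\ref{lem:flag} uses the algebra of a qubit. A larger site can split into tensor factors that travel to different outputs, so a version for qudits must allow the more general routing channels of \cite{DHW}.

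\appendix

\section{Proof of Lemma~\ref{lem:flag}}\label{app:flag}

Put $\varepsilon^2=e/\ell$. We may assume that $\varepsilon$ is small. We write $X\approx Y$ when $\|X-Y\|_2\lesssim\varepsilon$.

We use standard facts about the Bures distance, $d(a,b)^2=2-2\|\sqrt a\sqrt b\|_1$. Its square is at most the relative entropy, and $\|\sqrt a-\sqrt b\|_2^2\le2d(a,b)^2$ \cite{AY}. Its square also equals the maximum of $\sum_y(\sqrt{a_y}-\sqrt{b_y})^2$ over measurements, where $a_y,b_y$ are the outcome probabilities \cite{FC}. Finally, for Hermitian $t$ supported on the support of $b$, the maximum of $\sum_yt_y^2/b_y$ over measurements is \cite{BC}
\be\label{eq:sld}
\|t\|_b^2=2\sum_{\mu,\nu}\frac{|t_{\mu\nu}|^2}{b_\mu+b_\nu},
\ee
written in an eigenbasis of $b$. In particular $d(a,b)\le\|a-b\|_b$.

\subsubsection*{Comparing two pretty good measurements}

Fix an axis. Let $\rho_\pm$ be the subnormalized states of $BD$ for $M_i=\pm1$, and let $\omega_\pm$ be their marginals on $D$. Call the sums $\rho$ and $\omega$. If $I(M_i:B|D)\le\delta\le1$ for this axis, we claim that
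\be\label{eq:petz}
\sum_\pm\big\|\big(\rho_\pm^{1/2}\rho^{-1/2}-\omega_\pm^{1/2}\omega^{-1/2}\big)\rho^{1/2}\big\|_2^2\lesssim\delta\log(2/\delta).
\ee
With all powers taken on supports, consider the entire function
\be
g(z)=1-\sum_\pm\tr\,\big(\rho_\pm^{1-z}\,\omega_\pm^z\,\omega^{-z}\rho^z\big).
\ee
The left side of \eqref{eq:petz} is $2\,\mathrm{Re}\,g(1/2)$. We have $g(0)=0$ and $g'(0)=I(M_i:B|D)\ln2$.

By Cauchy--Schwarz, $|1-g|\le1$ on the lines $\mathrm{Re}\,z=0$ and $\mathrm{Re}\,z=1/2$, and hence between them. On $\mathrm{Re}\,z=1$ we have $|1-g|\le\sum_\pm(\tr\,\omega_\pm^2\omega^{-1})^{1/2}\le\sqrt2$, because $\omega_\pm\le\omega$.

The map $\zeta=\tan\pi z$ takes the strip $0<\mathrm{Re}\,z<1/2$ conformally onto the right half-plane. Unless $g$ vanishes identically, $1/g$ has positive real part there. Keeping only the atom at $\zeta=0$ in its Herglotz representation gives $\mathrm{Re}\,(1/g)\ge(\pi/\delta)\,\mathrm{Re}\cot\pi z$. So for $0<\eta\le1/4$,
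\be
|g(\tfrac12-\eta+iy)|\lesssim(\delta/\eta)\,e^{2\pi|y|}.
\ee
Apply the three-lines theorem to $e^{z^2}g(z)$ between $\mathrm{Re}\,z=1/2-\eta$ and $\mathrm{Re}\,z=1$. It gives $|g(1/2)|\lesssim(\delta/\eta)^{1/(1+2\eta)}$. The choice $1/\eta=4\log(2/\delta)$ proves \eqref{eq:petz}.

\subsubsection*{Reflecting the qubit}

Let $G=\rho_{iR}^{1/2}$. Up to an isometry on the purifying system, we identify $\psi$ with the matrix $G$. Operators on $iR$ then act from the left, and operators on $BD$ from the right. The pretty good measurement on $BD$ for the axis $v$ leaves $R$ in the subnormalized states $(\rho_R\pm t_v)/2$, where $t_v=\tr_i(G\sigma_vG)$.

By \eqref{eq:petz} and concavity, this joint state of the guess and $R$ is within squared Bures distance $O(\varepsilon^2)$ of the state of $\check M_iR$, on average over $v$. The latter has mean relative entropy $1-H(\check M_i|R)$ from $\frac12\otimes\rho_R$. Measuring $R$, we conclude that $\E_v\|t_v\|_{\rho_R}^2\lesssim\varepsilon^2$. Since $t_v$ is linear in $v$,
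\be\label{eq:t}
\sum_{a=1}^3\|t_a\|^2_{\rho_R}\lesssim\varepsilon^2 .
\ee
Write $G=g_0+\sum_a\sigma_ag_a$ with $g_0,g_a$ acting on $R$, and define $\tilde G=g_0-\sum_a\sigma_ag_a$. Multiplying out gives
\be
\tilde G^2=\tfrac12\Big(\rho_R-\sum_a\sigma_at_a\Big).
\ee
This is a state. By \eqref{eq:sld} and \eqref{eq:t}, $|\tilde G|\approx s$, where $s=1\otimes(\rho_R/2)^{1/2}$. Let $\Pi=n_0+\sum_a\sigma_an_a$ project onto the negative eigenvalues of $\tilde G$. Then $\tilde G\approx(1-2\Pi)s$. Taking adjoints gives $[\Pi,s]\approx0$. Reflecting back gives
\be\label{eq:G}
G\approx(1-4n_0+2\Pi)\,s .
\ee

Write $X\equiv Y$ for $Xs\approx Ys$. Call an operator \emph{tame} if it has norm $O(1)$ and its commutator with $s$ is $\approx0$. The Paulis on $i$, the projector $\Pi$ and its components are tame, as are products of boundedly many tame operators. The relation $\equiv$ is preserved under left multiplication by operators of norm $O(1)$, and under right multiplication by tame operators.

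\subsubsection*{Using positivity}

If $X$ is Hermitian and $Xs\approx Y\ge0$, then the negative part of $X$ obeys $X_-\equiv0$. To see this, note first that $[X,s]\approx0$. Comparing entries in an eigenbasis of $X$ then gives $X_-s\approx X_-^{1/2}sX_-^{1/2}$. If $P$ is the support projector of $X_-$, it follows that $PYP+X_-^{1/2}sX_-^{1/2}\approx0$. Both terms are positive, so both are $\approx0$.

Fix an axis $v$, and write $\Pi$ in the eigenbasis of $\sigma_v$:
\be
\Pi=\begin{pmatrix}a&w\\ w^\dagger&b\end{pmatrix},\qquad a=n_0+n_v,\quad b=n_0-n_v .
\ee
The diagonal blocks of $G$ are positive. By \eqref{eq:G} they are $\approx(1-2b)s$ and $\approx(1-2a)s$. Hence $(a-\frac12)_+\equiv0$ and $(b-\frac12)_+\equiv0$. From $\Pi^2=\Pi$ we have $ww^\dagger=a(1-a)$ and $aw=w(1-b)$. Therefore
\be
(\tfrac12-a)_+\,a(1-a)=w\,(b-\tfrac12)_+\,w^\dagger\equiv0 .
\ee
On $[0,1]$ we have $|a(a-\frac12)|\le(a-\frac12)_++2(\frac12-a)_+\,a(1-a)$. So $a^2\equiv a/2$ for every $v$. Separating the even and odd parts in $v$ gives
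\be\label{eq:rel}
n_0^2+n_v^2\equiv n_0/2,\qquad\{n_0,n_v\}\equiv n_v/2 .
\ee
The equation $\Pi^2=\Pi$ also says that $n_0^2+\sum_an_a^2=n_0$, and that $\{n_0,n_3\}+i[n_1,n_2]=n_3$ in every oriented frame. The first of these, with \eqref{eq:rel}, gives $4n_0^2\equiv n_0$.

Let $f$ project onto the eigenvalues of $n_0$ above $1/8$. Then $f\equiv4n_0$, so $f$ is tame. With $y_v=4n_v$, the remaining relations become
\be
\{f,y_v\}\equiv2y_v,\qquad y_v^2\equiv f,\qquad y_1y_2\equiv-y_2y_1\equiv-iy_3 .
\ee
Multiplying the first by $f$ and $1-f$ on each side gives $y_v\equiv fy_vf$. So the $y_a$ behave as the Pauli matrices of a conjugate qubit on the range of $f$. Since $\Pi\equiv(f+\sum_a\sigma_ay_a)/4$, direct multiplication gives
\be
f\Pi\equiv\Pi,\qquad y_v\Pi\equiv\sigma_v\Pi,\qquad G\approx(1-f+2\Pi)\,s .
\ee

It follows that $(\sigma_v-fy_vf)fG\approx0$. Taking $Y_v$ to be the sign of $fy_vf$, with the value $+1$ on its kernel, proves \eqref{eq:mirror} with error $O(\varepsilon^2)$. By measuring $f$ and $Y_v$, the system $R$ learns $M_i$ whenever $f=1$, except with probability $O(\varepsilon^2)$.

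It also follows that $\sigma_v(1-f)G\approx G\sigma_v(1-f)$. So $BD$ can predict the three-valued observable $\sigma_v(1-f)$, except with probability $O(\varepsilon^2)$. Fano's inequality now gives
\be
H(M_i|R)\le1-\langle f\rangle+O(\ell\varepsilon^2),\qquad H(M_i|BD)\le\langle f\rangle+O(\ell\varepsilon^2).
\ee
The matching lower bounds follow from \eqref{eq:unc}. \qed

\section{Proof of Lemma~\ref{lem:hiding}}\label{app:hiding}

Let $\delta=I(\phi_i:X)+I(\phi_i:Y)$. Write the Schmidt decomposition as $\sqrt{1-a}\,\ket0w_0+\sqrt a\,\ket1w_1$ with $a\le1/2$. It suffices to show that $a\lesssim\delta$. For $|z|=1$, put $\xi_z=\sqrt{1-a}\,w_0+z\sqrt a\,w_1$. Each of $\xi_z$ and $w_0$ is the state of $XY$ after a projective outcome on $i$ of probability at least $1/2$.

Consider any measurement on $X$, and let $u_y$ be the Bloch vector of $i$ given its outcome $y$. Pinsker's inequality gives $\E|u_y-u|^2\lesssim\delta$. Conditioning on an outcome $v$ for the qubit multiplies the law of $y$ by $(1+u_y\cdot v)/(1+u\cdot v)$. So the marginals of all $\xi_z$ and of $w_0$ on $X$ are within Bures distance $O(\sqrt\delta)$ of one another. The same holds on $Y$.

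By Uhlmann's theorem, there are a unitary $e^{i\theta}$ on $X$ and unitaries $V,V'$ on $Y$ such that, up to errors $O(\sqrt\delta)$,
\be
\xi_{-1}\approx e^{i\theta}\xi_1,\qquad
V\xi_1\approx\xi_i=\tfrac{1+i}2\,\xi_1+\tfrac{1-i}2\,\xi_{-1},\qquad
V'\xi_1\approx w_0=\frac{\xi_1+\xi_{-1}}{2\sqrt{1-a}} .
\ee
Both $V$ and $V'$ preserve the norm of the component of $\xi_1$ in each eigenspace of $\theta$. Regarding $\theta$ as a random variable in the state $\xi_1$, we obtain
\be
\E\big(\sqrt{1+\sin\theta}-1\big)^2\lesssim\delta,\qquad
\E\Big(\frac{|\cos(\theta/2)|}{\sqrt{1-a}}-1\Big)^2\lesssim\delta .
\ee
The first estimate gives $\E\sin^2\theta\lesssim\delta$. The second gives $\Pr[\,|\cos(\theta/2)|\le1/2\,]\lesssim\delta$. Together they imply $\E\sin^2(\theta/2)\lesssim\delta$, and hence $4a=\|\xi_1-\xi_{-1}\|^2\lesssim\delta$. \qed

\begin{thebibliography}{99}

\bibitem{HP} P.~Hayden and J.~Preskill, ``Black holes as mirrors: Quantum information in random subsystems,'' {\em JHEP} {\bf 09} (2007) 120, arXiv:0708.4025.

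\bibitem{SS} Y.~Sekino and L.~Susskind, ``Fast scramblers,'' {\em JHEP} {\bf 10} (2008) 065, arXiv:0808.2096.

\bibitem{HQRY} P.~Hosur, X.-L.~Qi, D.~A.~Roberts, and B.~Yoshida, ``Chaos in quantum channels,'' {\em JHEP} {\bf 02} (2016) 004, arXiv:1511.04021.

\bibitem{DHW} D.~Ding, P.~Hayden, and M.~Walter, ``Conditional mutual information of bipartite unitaries and scrambling,'' {\em JHEP} {\bf 12} (2016) 145, arXiv:1608.04750.

\bibitem{Eisert} J.~Eisert, ``Entangling power and quantum circuit complexity,'' {\em Phys. Rev. Lett.} {\bf 127} (2021) 020501, arXiv:2104.03332.

\bibitem{HM} A.~Hasegawa and A.~May, ``Scrambling leads to entanglement cost in NLQC,'' arXiv:2611.23378.

\bibitem{Vidal} G.~Vidal, ``Efficient classical simulation of slightly entangled quantum computations,'' {\em Phys. Rev. Lett.} {\bf 91} (2003) 147902.

\bibitem{SWVC} N.~Schuch, M.~M.~Wolf, F.~Verstraete, and J.~I.~Cirac, ``Entropy scaling and simulability by matrix product states,'' {\em Phys. Rev. Lett.} {\bf 100} (2008) 030504, arXiv:0705.0292.

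\bibitem{VdN} M.~Van den Nest, ``Universal quantum computation with little entanglement,'' {\em Phys. Rev. Lett.} {\bf 110} (2013) 060504, arXiv:1204.3107.

\bibitem{BH} F.~G.~S.~L.~Brand\~ao and A.~W.~Harrow, ``Quantum de Finetti theorems under local measurements with applications,'' {\em Commun. Math. Phys.} {\bf 353} (2017) 469.

\bibitem{QR} X.-L.~Qi and D.~Ranard, ``Emergent classicality in general multipartite states and channels,'' {\em Quantum} {\bf 5} (2021) 555.

\bibitem{Wilde} M.~M.~Wilde, ``Recoverability in quantum information theory,'' {\em Proc. R. Soc. A} {\bf 471} (2015) 20150338.

\bibitem{JRSWW} M.~Junge, R.~Renner, D.~Sutter, M.~M.~Wilde, and A.~Winter, ``Universal recovery maps and approximate sufficiency of quantum relative entropy,'' {\em Ann. Henri Poincar\'e} {\bf 19} (2018) 2955.

\bibitem{FKN} E.~Friedgut, G.~Kalai, and A.~Naor, ``Boolean functions whose Fourier transform is concentrated on the first two levels,'' {\em Adv. Appl. Math.} {\bf 29} (2002) 427.

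\bibitem{ADFS} N.~Alon, I.~Dinur, E.~Friedgut, and B.~Sudakov, ``Graph products, Fourier analysis and spectral techniques,'' {\em Geom. Funct. Anal.} {\bf 14} (2004) 913.

\bibitem{Berta} M.~Berta, M.~Christandl, R.~Colbeck, J.~M.~Renes, and R.~Renner, ``The uncertainty principle in the presence of quantum memory,'' {\em Nature Phys.} {\bf 6} (2010) 659.

\bibitem{HW} P.~Hausladen and W.~K.~Wootters, ``A `pretty good' measurement for distinguishing quantum states,'' {\em J. Mod. Opt.} {\bf 41} (1994) 2385.

\bibitem{BP} S.~L.~Braunstein and A.~K.~Pati, ``Quantum information cannot be completely hidden in correlations: Implications for the black-hole information paradox,'' {\em Phys. Rev. Lett.} {\bf 98} (2007) 080502.

\bibitem{GSLW} A.~Gily\'en, Y.~Su, G.~H.~Low, and N.~Wiebe, ``Quantum singular value transformation and beyond,'' in {\em Proc. STOC 2019}, arXiv:1806.01838.

\bibitem{AY} H.~Araki and S.~Yamagami, ``An inequality for Hilbert--Schmidt norm,'' {\em Commun. Math. Phys.} {\bf 81} (1981) 89.

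\bibitem{FC} C.~A.~Fuchs and C.~M.~Caves, ``Mathematical techniques for quantum communication theory,'' {\em Open Syst. Inf. Dyn.} {\bf 3} (1995) 345.

\bibitem{BC} S.~L.~Braunstein and C.~M.~Caves, ``Statistical distance and the geometry of quantum states,'' {\em Phys. Rev. Lett.} {\bf 72} (1994) 3439.

\end{thebibliography}

\end{document}
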